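# Server Pools and the Complexity of Water-Constrained Geographic Load Balancing

Claude

*Autonomous unpublished manuscript*

**Abstract**—The WATCH algorithm caps the water footprint of distributed data centers by jointly choosing routes and server counts. Its formulation is stated to be convex. We show that convexity can fail once two gateways share a data center, and we determine what it takes to restore tractability. The answer depends on one parameter Λ, the price of delay relative to that of an idle server. For Λ ≤ 1 the problem is a linear program. For every fixed Λ > 1 it is NP-hard, even with planar Euclidean network delays. It becomes convex if each gateway has its own server pools. With a fixed number k of pools per data center, and α times the water and servers, where 1 ≤ α ≤ Λ^{1/(2k+1)}, the best polynomial-time cost ratio is Θ(Λ/α^{2k}). With ample servers, Θ(√log Λ) pools are necessary and sufficient to come within a constant factor of WATCH's per-slot optimum in polynomial time. The last two lower bounds assume P ≠ NP and use general metric delays.

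**Index Terms**—Approximation algorithms, Data center, Geographic load balancing, Server pools, Water footprint.

## 1 Introduction

A data center can save water by running fewer servers at higher utilization. The price is queueing delay, and users tolerate it unequally. A nearby user has time to spare, while a distant user has already spent most of the delay allowance in the network.

Islam et al. [1] capture this by charging only for end-to-end delay above a threshold. Their algorithm, WATCH, minimizes electricity cost, delay cost and priced water in every slot. Its guarantee assumes exact minimization, and [1, Sec. 3.3] states that the formulation is convex and solvable in polynomial time.

**Limitations of the existing research.** Convexity holds for one gateway, which is the case simulated in [1]. With several gateways, a small stream of distant requests can force a whole data center to run at low utilization. Choosing where to make that sacrifice is a combinatorial problem. We therefore ask: *can WATCH's decision be computed efficiently, and if not, into how many separately provisioned pools must a data center be divided to do nearly as well?*

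**Proposed approach.** We keep the model of [1], with divisible traffic, real-valued server counts and no fixed charges, and assume positive electricity prices. In terms of the sensitivity Λ defined in (3), we prove the following.

- **A sharp threshold.** The original problem is easy for Λ ≤ 1 and NP-hard for every fixed Λ > 1 (Theorem 1).
- **A tight tradeoff.** For fixed k, rounding a convex program gives the best polynomial-time cost–water tradeoff, up to constants, for water and server factors α ≤ Λ^{1/(2k+1)}. In particular, with ample servers the approximability of the original per-slot problem is Θ(Λ^{1/3}) (Theorems 2 and 4).
- **Few pools suffice.** With ample servers, √(2 ln Λ) + ln(1/ε) + 5 pools come within 1+ε of the original per-slot optimum. Any constant factor needs Ω(√log Λ) pools (Theorems 3 and 4).

The approximation lower bounds assume P ≠ NP and use metric delays. The algorithms also run online (Theorem 5).

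## 2 Background

In [1], data center i runs m servers of rate μ_i and receives traffic λ_{ij} from gateway j. With a = Σ_j λ_{ij}, its delay cost is

$$d_i=\sum_j \lambda_{ij}\Big[\frac{1}{\mu_i-a/m}+l_{ij}-d_{th}\Big]^+, \tag{1}$$

where l_{ij} is the network delay and d_{th} is the threshold.

This function is not convex. Take μ_i = 1, m = 4, l_{i1} = d_{th} and l_{i2} = d_{th} − 4. At the traffic vectors (1, 0) and (0, 3), its values are 4/3 and 0. At their midpoint its value is 1, which exceeds 2/3.

This contradicts neither the simulations nor the performance theorem of [1]. It concerns whether the decisions assumed by that theorem can be computed.

## 3 Pool-Aware Workload Management

### 3.1 General approach

A *pool* is a group of servers in one data center that share their traffic evenly. The model of [1] has one pool per data center. We allow up to k and apply the same power and delay formulas to each. Since that model treats every server as its own M/M/1 queue, splitting a pool forfeits no multiplexing gain.

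### 3.2 Model

**Power and water.** There are K slots, and we suppress the slot index t. A pool in data center i with m servers and traffic a draws power γ_i(e_{0,i}m + e_{c,i}a/μ_i). Here γ_i is the power usage effectiveness, e_{0,i} > 0 is static power and e_{c,i} ≥ 0 is dynamic power. Each unit of power costs u_i > 0 and consumes ω_i ≥ 0 water.

**Constraints and cost.** The demand λ_j of every gateway must be served. Each pool has utilization ρ = a/(μ_i m) ≤ η < 1, and data center i runs at most M_i servers. Servers are *ample* if this last limit is absent. A slot's cost g is its electricity bill plus β times its delay cost, and its water use is w.

**Levels.** The *level* of a pool is x = ρ/(1−ρ) ∈ (0, X], where X = η/(1−η). Its queueing delay is (1+x)/μ_i. Define κ_i = 1 + e_{c,i}/e_{0,i} and the *slack* σ_{ij} = μ_i(d_{th} − l_{ij}) − 1. At water price θ ≥ 0, one unit of traffic from j in a level-x pool at i contributes

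$$f_{ij}(x)=\frac1{\mu_i}\Big(b_i\big(\kappa_i+\tfrac1x\big)+\beta[x-\sigma_{ij}]^+\Big) \tag{2}$$

to g + θw, where b_i = (u_i + θω_i)γ_i e_{0,i}. Once levels are fixed, cost, water and server counts are linear in the routing.

**Sensitivity.** Let

$$\Lambda=\max_{i,t}\frac{\beta X^2}{u_i\gamma_i e_{0,i}}. \tag{3}$$

The numerator is the largest marginal delay saving from an extra server, and the denominator is that server's idle electricity cost. For every θ ≥ 0 we have βX²/b_i ≤ Λ.

### 3.3 Problem formulation

As in [1], **P1** minimizes Σ_t g(t) subject to Σ_t w(t) ≤ Z. **P2** minimizes g + θw in one slot. WATCH solves P2 with θ = q(t)/V, where q is its water deficit queue and V is a control parameter. We write OPT for the *one-pool* optimum of the problem at hand.

Our lower bounds use *standard instances*. These have one slot, θ = 0, non-binding server limits, and identical data centers with μ = γ = e_0 = u = ω = 1 and β = Λ/X². The rationals η and κ are arbitrary but fixed. A unit of traffic at level x then uses water κ + 1/x, and this is also its electricity cost.

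**Theorem 1.**

**a.** *If Λ ≤ 1, then P1 and P2 reduce to linear programs.*

**b.** *For every fixed rational Λ > 1, the one-pool problems P1 and P2 are NP-hard. This holds for standard instances whose network delays are proportional to distances in the plane.*

*Proof.* **a.** The slope of μ_i f_{ij} is at most −b_i/X² + β ≤ 0. Raising every level to X therefore increases neither cost, water nor server counts. The remaining routing problem is linear.

**b.** Vertex cover is NP-hard on planar graphs of maximum degree 3 [7]. Such a graph can be drawn efficiently on a polynomial-size grid, with its edges as internally disjoint grid paths [8].

Scale the drawing by 8 and put a vertex at every integer point of every path. On one scaled grid segment of each path, replace the middle four unit steps by five steps of length 4/5. Each edge is now subdivided an even number of times. Every two subdivisions raise the cover number by one, so vertex cover remains hard on the resulting graph (𝒱, ℰ).

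Choose rationals σ ∈ (0, X) and τ > 0 with βσ² ≥ 1 + τ, which is possible because Λ > 1. At each vertex put a data center and a gateway of demand τ. For each edge of ℰ put a gateway of demand 1 at distance 1/2 from both endpoints. It lies at the midpoint of a unit step, or 3/10 off the midpoint of a short step. Call these gateway–center pairs *adjacent*. All other pairs are at least 4/5 apart.

Let network delay be C times distance, and let d_{th} = 1 + σ + C/2. An edge gateway has slack σ at its endpoints. For large C, a vertex gateway has slack at least X at its own center. Non-adjacent pairs have slack at most σ − 0.3C, and their delays may be rounded up to rationals.

Every f_{ij} is nonincreasing up to β^{-1/2} < σ, so we may assume that all levels are at least β^{-1/2}. Adjacent unit costs are then bounded independently of C. For a large constant C, some optimal solution therefore sends each gateway wholly to one adjacent center. The centers that serve edge gateways form a vertex cover.

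A center serving n ≥ 1 edge gateways pays

$$(n+\tau)(\kappa+1/x)+\beta n[x-\sigma]^+.$$

This is minimized at x = σ, because βσ² ≥ (n+τ)/n. Every other center is cheapest at x = X. Conversely, any cover can be run at level σ with the remaining centers at X. Hence

$$\mathrm{OPT}=|\mathcal E|\big(\kappa+\tfrac1\sigma\big)+\tau|\mathcal V|\big(\kappa+\tfrac1X\big)+\tau\big(\tfrac1\sigma-\tfrac1X\big)\cdot(\text{minimum cover size}).$$

For P1, add a non-binding water cap. ∎

### 3.4 Splitting and rounding

Call a schedule *dedicated* if it has one pool for each pair (i, j). For α ≥ 1, the *(α, k)-menu* consists of the utilizations ρ_r = ηα^{−r} for r = 1, …, k. To *round* a pool, move its traffic to the largest menu utilization not exceeding its own, or to ρ_k if there is none.

**Theorem 2.**

**a.** *The dedicated versions of P1 and P2 are convex programs. Any schedule can be made dedicated with the same server counts and water use and no greater cost.*

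**b.** *Rounding any schedule to the (α, k)-menu gives a k-pool schedule. In each data center and slot, servers and water grow by a factor of at most α. For every θ ≥ 0, the cost (2) of each unit of traffic grows by a factor of at most*

$$\max\Big\{\alpha,\ 1+\frac{\Lambda}{4\alpha^{2k}}\Big\}. \tag{4}$$

*Proof.* **a.** Use variables (λ_{ij}, m_{ij}). Power and all constraints are linear. The delay cost of a dedicated pool is λh(m/λ), where

$$h(y)=\Big[\frac{y}{\mu_i y-1}+l_{ij}-d_{th}\Big]^+$$

is convex and bounded on y ≥ 1/(ημ_i). Its perspective λh(m/λ), taken to be 0 at λ = 0, is convex [6]. It is also positively homogeneous, and hence subadditive.

Now divide each pool among its gateways in proportion to their traffic, which changes nothing. Then merge the pieces belonging to each pair (i, j). By subadditivity, the cost does not rise.

**b.** If ρ ≥ ρ_k, utilization falls by a factor of at most α. Servers and power grow by at most α, and delay does not grow.

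If ρ < ρ_k, servers and power fall. The level rises from x to x_k = ρ_k/(1−ρ_k) ≤ Xα^{−k}. The unit cost was at least b_i/(μ_i x) and rises by at most β(x_k − x)/μ_i. The relative increase is at most

$$\frac{\beta}{b_i}\,x(x_k-x)\le\frac{\beta x_k^2}{4b_i}\le\frac{\Lambda}{4\alpha^{2k}}.\qquad∎$$

Solving the dedicated program to high accuracy and rounding thus uses at most αZ water and αM_i servers. For α ≤ Λ^{1/(2k+1)}, it costs O(Λ/α^{2k})·OPT.

For Λ ≥ 1, call the menu *coarse* if α lies between Λ^{1/(2k+1)} and twice that value. The factor (4) is then at most 2Λ^{1/(2k+1)}.

### 3.5 Sampling

**Main challenge.** Making (4) constant takes on the order of log Λ pools. Yet OPT uses only one pool per data center. The difficulty is finding its levels.

**Solution.** We sample levels from a linear relaxation and keep a coarse menu as a fallback. With k pools of each kind, the fallback is needed with probability at most e^{−k} and loses a factor of about Λ^{1/(2k)}. These balance when k is of order √log Λ.

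**Algorithm 1** (for P2 with ample servers, Λ > 1 and 0 < ε ≤ 1)

1. Let ℒ be the set of levels of the (1+ε/3, n)-menu. Choose n = O(ε^{−1} log(2Λ/ε)) so that (4) equals 1 + ε/3.
2. Minimize Σ_j λ_j C_j, where C_j = Σ_{i, x∈ℒ} z_{ijx} f_{ij}(x), subject to Σ_x y_{ix} = 1, Σ_{i,x} z_{ijx} = 1 and 0 ≤ z_{ijx} ≤ y_{ix}.
3. At every data center, open a coarse menu of k_0 = ⌈√((ln Λ)/2)⌉ levels.
4. At data center i, also open k_1 = k_0 + ⌈ln(6/ε)⌉ levels drawn independently from y_i.
5. Send each gateway to its cheapest open level, and size the pools accordingly.

**Theorem 3.** *With ample servers, Λ > 1 and 0 < ε ≤ 1, a decision for P2 of value at most (1+ε)·OPT can be found deterministically in time polynomial in the input size and 1/ε. It uses at most √(2 ln Λ) + ln(1/ε) + 5 pools per data center.*

*Proof.* Rounding a one-pool decision leaves one pool per data center. By Theorem 2b, the value of the linear program is therefore at most (1+ε/3)·OPT.

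Fix a gateway j, and let U be its best unit cost on the coarse menu. Since ln Λ ≤ 2k_0², Theorem 2b gives U ≤ 2e^{k_0}C_j.

Let F_i(s) be the sum of z_{ijx} over the levels with f_{ij}(x) ≤ s, and let F = Σ_i F_i ≤ 1. Since z ≤ y, the probability that no sampled level costs at most s is bounded by

$$\prod_i(1-F_i(s))^{k_1}\le e^{-k_1F(s)}\le 1-F(s)+e^{-k_1}.$$

The last step uses convexity of the exponential. Integrating over s ∈ [0, U] bounds the expected unit cost of j by

$$C_j+e^{-k_1}U\le(1+\varepsilon/3)C_j.$$

Finally, (1+ε/3)² ≤ 1+ε, and k_0 + k_1 is within the stated bound.

Given any subset of the draws, the conditional expected cost is a polynomial-size sum of explicit products. We can therefore fix the draws one at a time without increasing it. ∎

## 4 Performance Limits

We now show that Theorems 2b and 3 have the best possible dependence on Λ.

### 4.1 Setup

An *L-system* consists of a set of sites and, for each color r ∈ {0, …, L−1}, an explicitly listed distribution 𝒫_r on subsets of sites. A *k-assignment* gives each site at most k colors. Its *miss* is

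$$\sum_r\Pr_{E\sim\mathcal P_r}[\text{no site of }E\text{ holds }r].$$

The following lemma is proved in the Appendix.

**Lemma 1.** *Fix k ≥ 1. It is NP-hard to distinguish L-systems in which some assignment of one color per site has miss at most ζ from those in which every k-assignment has miss at least δ, in each of these cases:*

**a.** *L = k+1, ζ = 0, and some rational δ = δ(k) ∈ (0, 1].*

**b.** *L = 4k, any fixed ζ > 0, and δ = 2^{−16k−5}.*

Given an L-system and a rational D ≥ 1, we build a standard instance whose data centers are the sites. Put

$$\sigma_r=X(2D)^{-r},\qquad f_r=\kappa+1/\sigma_r,\qquad c_*=1/(1+\kappa X),$$

so that 1/σ_r ≥ c_* f_r. For each set E in the support of 𝒫_r, create a gateway of demand 𝒫_r(E)/f_r. Give it slack σ_r at the sites of E and slack −X elsewhere. With d_{th} = 1 + 2X, all network delays lie in [X, 3X], so they extend to a metric.

**Lemma 2.**

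**a.** *An assignment of one color per site with miss ζ gives a one-pool schedule with w ≤ g ≤ L + ζ(f_{L−1} + 2βX).*

**b.** *If every k-assignment has miss at least δ, then every k-pool schedule satisfies*

$$\frac wD+\frac{(2D)^{2L-2}}{\Lambda}\,g\ \ge\ c_*\delta. \tag{5}$$

**c.** *Let Λ_L = Λ^{1/(2L−1)} and D = max{1, ⌊Λ_L/2⌋}. If Λ_L ≥ 2 or δ ≤ 1, the schedules in part b satisfy g ≥ c_*δΛ_L/8.*

*Proof.* **a.** Run each site of color r at level σ_r. A color-r gateway whose set contains such a site pays f_r per unit, so these gateways pay at most L in total. The remaining demand is at most ζ and costs at most f_{L−1} + 2βX per unit anywhere.

**b.** The intervals (σ_r/D, 2σ_r] are disjoint. Give a site color r if one of its pools has a level in the r-th interval. This is a k-assignment.

Consider a unit of traffic from a missed color-r gateway. There are two possibilities.

- It is served at a level of at most σ_r/D. Its water use is then at least D/σ_r ≥ c_*Df_r.
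- It is served outside E or above level 2σ_r. Its delay charge is then at least βσ_r ≥ c_*βσ_r²f_r ≥ c_*Λ(2D)^{−(2L−2)}f_r.

Either way, it contributes at least c_*f_r to the left side of (5). Summing over the missed demand proves (5).

**c.** If Λ_L ≥ 2, then Λ_L/4 ≤ D ≤ Λ(2D)^{−(2L−2)}. Since w ≤ g, (5) gives 2g/D ≥ c_*δ. If Λ_L < 2 and δ ≤ 1, it suffices to note that the color-0 traffic alone costs at least 1. ∎

### 4.2 Results

**Theorem 4.** *Assume P ≠ NP, and fix k, η and κ. There is c > 0 such that, for all fixed rationals Λ > 1 and α ≥ 1, no polynomial-time k-pool algorithm has any of the following guarantees. This holds even for standard instances with metric delays and ample servers.*

**a.** *For feasible P1: water at most αZ and cost at most cΛα^{−2k}·OPT.*

**b.** *For P2: cost at most cΛ^{1/(2k+1)}·OPT.*

**c.** *For P2: cost at most c_*2^{−28k}Λ^{1/(8k)}·OPT.*

*Proof.* We show that each guarantee would distinguish the two alternatives of Lemma 1.

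**a.** Use Lemma 1a with Z = L = k+1 and D = 4αL/(c_*δ). In the first alternative, P1 is feasible and OPT ≤ L. For the algorithm's output, the left side of (5) is then at most

$$\frac{c_*\delta}{4}+cL\Big(\frac{8L}{c_*\delta}\Big)^{2k}.$$

This is below c_*δ for a small c independent of α and Λ. In the second alternative, no such schedule exists.

**b.** Use Lemma 1a and Lemma 2c. Either OPT ≤ k+1, or every k-pool decision costs at least c_*δΛ^{1/(2k+1)}/8.

**c.** Use Lemma 1b and Lemma 2c. Choose ζ so small that the first alternative gives OPT ≤ 2L = 8k. In the second, every k-pool decision costs at least c_*2^{−16k−8}Λ^{1/(8k)}. The quotient of these bounds exceeds c_*2^{−28k}Λ^{1/(8k)}. ∎

Parts a and b match Theorem 2b. By part c, a constant ratio requires ln Λ = O(k²), which matches Theorem 3.

**Comparison with dedicated pools.** Approaching the dedicated optimum takes more pools, regardless of computation. Take one site and L = 2k, with every 𝒫_r concentrated on that site. Every k-assignment has miss at least k, while the dedicated cost is at most 2k. Lemma 2c gives a ratio of at least c_*Λ^{1/(4k−1)}/16, a bound that is trivial when Λ_L < 2. Together with Theorem 2b, this shows that a constant ratio against the dedicated optimum takes Θ(log Λ) pools.

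### 4.3 An example

Take one data center in standard units with κ = 5/3, which is the 60% static power share used in [1]. Let η = 0.9 and β = 10. Of one unit of demand, 90% has slack 9 and 10% has slack 1.

One pool costs 5/3 + 1/x + [x−1]^+, which is minimized at x = 1 with value 8/3. Two pools at levels 9 and 1 cost 28/15. Neither solution incurs a delay charge, so the second pool saves 30% of both electricity and water. This is a constructed example, and we have not measured savings on real traces.

## 5 Extension

Our algorithms can replace the per-slot step of WATCH. Let the reference budgets z(t) sum to Z. Suppose that each slot's decision has Vg + q(t)w at most R times the one-pool minimum. Starting from q(0) = 0, update

$$q(t+1)=[q(t)+w(t)-Rz(t)]^+.$$

**Theorem 5.** *Let T divide K. Consider any one-pool schedule of average cost G\* whose water use w\*(t) meets the total reference budget in each of the K/T blocks of T slots. Let Δ bound |w(t) − Rz(t)| and R|w\*(t) − z(t)|. Then*

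$$\frac1K\sum_t g(t)\le RG^*+\frac{T\Delta^2}{2V},\qquad \sum_t w(t)\le RZ+\sqrt{KT\Delta^2+2RVKG^*}.$$

*Proof.* We use the drift argument of [9]. Let g\*(t) be the comparison schedule's cost. The update rule and the per-slot guarantee give

$$Vg(t)+\tfrac12\big(q(t+1)^2-q(t)^2\big)\le RVg^*(t)+Rq(t)\big(w^*(t)-z(t)\big)+\tfrac12\Delta^2.$$

The queue moves by at most Δ per slot, so the middle term on the right sums to at most Δ²T(T−1)/2 over a block. Hence

$$V\sum_t g(t)+\tfrac12q(K)^2\le RVKG^*+\tfrac12KT\Delta^2.$$

Both claims follow, because Σ_t w(t) ≤ RZ + q(K). ∎

Dedicated pools give R = 1 up to solver accuracy, even with server limits. With ample servers, Algorithm 1 gives R = 1+ε.

## 6 Related Work

Convex formulations of geographic load balancing use a linear delay cost [2], and thresholded delay has been used for a single data center [3]. The difficulty studied here arises when [1] combines a threshold with gateway-dependent network delay. Later water-aware work studies regional equity, with latency represented by a fixed set of permitted routes [4], and water stress [5]. We know of no earlier approximation bounds for the formulation of [1].

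Load-dependent delay is known to make maximum-latency routing NP-hard [10]. Queue-aware network design inherits hardness from location decisions [11], which our problem does not have. Trading the latency slack of individual requests for energy is the idea behind TimeTrader [12].

Several of our tools are borrowed. The grid reduction follows those for unit disk graphs [13], and randomized rounding with a fallback comes from facility location [14]. Lemma 1a is close to known hardness results for rainbow-colorable hypergraphs [15], [16], and we give a direct proof of the form we need. The four-query test and Fourier analysis in Lemma 1b follow Håstad [17] and Holmerin [18]. We lift that test to 4k colors with a miss of 2^{−O(k)}, which is what makes the √log Λ bound tight.

## 7 Conclusion

With several gateways, the optimization behind WATCH is NP-hard for every fixed sensitivity above 1. Dedicated pools make it convex without increasing cost or water. With ample servers, Θ(√log Λ) pools are what an efficient scheduler needs to approach the original per-slot optimum, unless P = NP. Our lower bounds are asymptotic, and their constants are not optimized. It remains open whether planar delays admit better ratios, and whether Theorem 3 extends to binding server limits.

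## Appendix: Proof of Lemma 1

**Label Cover.** An instance is a bipartite graph with a map π: [A] → [B] on each edge (v, u). A labeling ℓ satisfies the edge if π(ℓ(v)) = ℓ(u). For every s > 0 there are constants A and B for which the following alternatives are NP-hard to distinguish [19], [20].

- YES: some labeling satisfies every edge.
- NO: every labeling satisfies at most an s fraction of the edges.

A *random pair* consists of a uniform edge (v, u) and a uniform edge (v′, u) at the same u, with maps π and π′. Given u, the two edges are independent and identically distributed. Labels a and a′ *agree* if π(a) = π′(a′).

In the NO case, any two independent, possibly random labelings satisfy

$$\Pr[\ell(v)\text{ and }\ell'(v')\text{ agree}]\le s. \tag{6}$$

Indeed, labeling each u by π′(ℓ′(v′)) for a random incident edge satisfies that fraction of edges in expectation.

In both constructions, the sites are the pairs (v, h) with h: [A] → ℤ_L. In the YES case, site (v, h) receives color h(ℓ(v)). Since A, B and L are constants, both systems have polynomial size.

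**Part a.** Let L = k+1 and s = 1/(2Lk²). To sample from 𝒫_r, draw a random pair. For each agreeing (a, a′), independently select a uniform site of

$$Q_r(a,a')=\{(v,h):h(a)=r\}\cup\{(v',h):h(a')=r\}.$$

In the YES case, the site selected for the true labels has color r, so the miss is 0.

In the NO case, fix a k-assignment. Let T_r(v) be the set of labels a such that every site (v, h) with h(a) = r holds r. If all k+1 of these sets had more than k elements, we could choose distinct a_r ∈ T_r(v). A site with h(a_r) = r for all r would then hold k+1 colors. So some color r(v) has |T_{r(v)}(v)| ≤ k.

By Cauchy–Schwarz, r(v) = r(v′) with probability at least 1/L. Now label each v uniformly from T_{r(v)}(v), or arbitrarily if that set is empty. By (6), the two chosen sets contain agreeing labels with probability at most k²s = 1/(2L).

Thus, with probability at least 1/(2L), we have r(v) = r(v′) = r and no agreeing pair lies in T_r(v) × T_r(v′). Every Q_r(a, a′) then contains a site that does not hold r. All selections are such sites with probability at least (2L^A)^{−A²}. Take δ = (2L^A)^{−A²}/(2L).

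**Part b.** Let L = 4k, and fix a rational 0 < ξ ≤ min{1/2, ζ/(2L)}. For φ ∈ {±1}^A, define a random set E_r(v, φ) as follows.

1. Choose a uniform S ⊂ ℤ_L of size L/2.
2. For each a independently, draw h(a) uniformly from S if φ(a) = 1, and from its complement otherwise.
3. Take the sites (v, h − y + r) for y ∈ S.

In the YES case, this set contains a site of color r whenever φ(ℓ(v)) = 1.

To sample from 𝒫_r, draw a random pair, uniform φ, φ′ ∈ {±1}^A and a uniform ψ ∈ {±1}^B. Also draw ν, ν′ ∈ {±1}^A whose coordinates independently equal −1 with probability ξ. Output the union of four independently generated sets, with products taken coordinatewise:

$$E_r(v,\varphi),\quad E_r\big(v,\varphi\cdot(\psi\circ\pi)\cdot\nu\big),\quad E_r(v',\varphi'),\quad E_r\big(v',-\varphi'\cdot(\psi\circ\pi')\cdot\nu'\big).$$

In the YES case, the four signs at the true labels multiply to −1 with probability at least 1 − 2ξ. One of them is then +1, so the miss is at most 2ξL ≤ ζ.

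In the NO case, fix a k-assignment. Choose a color r held by a random site with probability at most k/L, where v comes from a uniform edge and h is uniform. Let F_v(φ) ∈ [0, 1] be the probability that no site of E_r(v, φ) holds r.

For uniform φ, the function h is uniform and independent of S. The number of y ∈ ℤ_L for which (v, h − y + r) holds r has mean at most k. It is therefore at most L/2 with probability at least 1/2. In that event, S avoids all such y with probability at least 2^{−L}. Hence

$$\mathbb E_{v,\varphi}F_v(\varphi)\ge2^{-4k-1}. \tag{7}$$

For I ⊆ [A], let π_2(I) be the set of labels with an odd number of preimages in I. Write χ_Y(ψ) = ∏_{b∈Y}ψ(b). Averaging over the edges at u and expanding in Fourier series gives

$$G_u(\psi):=\mathbb E\big[F_v(\varphi)F_v(\varphi\cdot(\psi\circ\pi)\cdot\nu)\big]=\mathbb E_{v|u}\sum_I\hat F_v(I)^2(1-2\xi)^{|I|}\chi_{\pi_2(I)}(\psi).$$

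The probability that a set drawn from 𝒫_r has no holder of r equals

$$\mathbb E_{u,\psi}\big[G_u(\psi)G_u(-\psi)\big]=\mathbb E_u\sum_Y(-1)^{|Y|}\hat G_u(Y)^2.$$

We have Ĝ_u(∅) ≥ 𝔼_{v|u} F̂_v(∅)². By Jensen's inequality and (7), the term Y = ∅ contributes at least 2^{−16k−4}. The other terms have total absolute value

$$\mathbb E\sum_{\pi_2(I)=\pi'_2(I')\ne\emptyset}\hat F_v(I)^2\,\hat F_{v'}(I')^2\,(1-2\xi)^{|I|+|I'|}. \tag{8}$$

To bound (8), label v by choosing a nonempty I with probability F̂_v(I)² and then a uniform element of I. These probabilities sum to at most 1 by Parseval's identity, and the leftover probability goes to an arbitrary label. For each pair (I, I′) in (8), two independent such choices agree with probability at least 1/(|I||I′|).

Since (1−2ξ)^n ≤ 1/(2ξn), inequality (6) bounds (8) by s/(4ξ²). Choosing s = 4ξ²·2^{−16k−5} leaves a miss of at least 2^{−16k−5}. ∎
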